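\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{VeilZO: The Optimal Query Complexity of\\ Low-Rank Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods for fine-tuning language models often replace dense Gaussian perturbations by low-rank ones. We determine what this costs in function evaluations. Suppose that a nonconvex loss has initial gap $\Delta$ and that its Hessian has trace norm at most $H$ at each point. Dense perturbations find an $\eps$-stationary point with $\Theta(T)$ evaluations, where $T=H\Delta/\eps^2$. For a weight matrix with $d\ge T$ entries and bounded aspect ratio, we prove that the optimal number of evaluations among all methods that move by rank-$r$ matrices is
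\[
\Theta\big(T+d^{1/4}\sqrt{T/r}\,\big).
\]
Thus low rank on the model dimension has an additive price, and rank-one moves need only $O(\sqrt d+T)$ evaluations. Low rank on the temporal dimension has a multiplicative price: if the accumulated update has rank $k\gtrsim d^{1/4}\sqrt T$, the optimum is $\Theta(\sqrt d\,T/k)$. The upper bounds come from a new method, \texttt{VeilZO}, which hides each perturbation among earlier random ones. An entropy argument shows that the curvature of the loss cannot align with the hidden perturbation, even though the loss steers the trajectory.
\end{abstract}

\section{Introduction}

ZO optimization fine-tunes a large language model (LLM) from loss values alone. \texttt{MeZO} \cite{mezo} perturbs each weight matrix by a dense Gaussian matrix. \texttt{LOZO} \cite{lozo} and \texttt{SubZO} \cite{subzo} use matrices of small rank $r$, which are cheaper to sample and store. \texttt{TeZO}, proposed by Sun et al.\ \cite{tezo}, makes the entire sequence of perturbations a tensor of rank $r$. These savings are useful only if they do not require many more forward passes.

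The classical analysis cannot decide this, because it already charges dense perturbations a factor $d$, the number of parameters. A much better guarantee for dense perturbations is now known. If the Hessian has trace norm at most $H$ at each point, then $O(H\Delta/\eps^2)$ evaluations suffice in every dimension, however the curved directions rotate \cite{akiyama,peng}. The proofs use the full Gaussian distribution of the probe, and Akiyama \cite{akiyama} leaves a theory for other probe distributions open.

\textbf{Motivation.} Sun et al.\ aim to keep the convergence rate of \texttt{MeZO} while imposing low rank on both the model dimension and the temporal dimension. Measured against the dimension-free rate, this raises the question: \textit{how many evaluations does each kind of low-rankness cost, for the best possible algorithm?}

We answer it up to constant factors. Let the weight matrix be $m\times n$ with $m\le n$, and let $T=H\Delta/\eps^2$. Table~\ref{tb:main} collects the results.
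\begin{itemize}
\item We propose \texttt{VeilZO}, which moves by rank-$r$ matrices and needs $O(T+\min\{\sqrt{nT/r},\,m/r\})$ evaluations. It assumes neither convexity, nor low-rank gradients, nor a common subspace for the curvature.
\item We prove that every rank-$r$ method needs $\Omega(T+\sqrt{mT/r})$ evaluations. The bounds match when $n=O(m)$. For every shape, rank $r$ is as good as full rank exactly when $T\gtrsim m/r$.
\item We prove that an accumulated update of rank $k$ multiplies the cost by $m/k$, and that \texttt{VeilZO} attains this for $n=O(m)$ and $k\gtrsim\sqrt{nT}$. Frozen random factors of small rank, as in \texttt{TeZO}, can fail with any number of evaluations.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case number of exact evaluations for an $n\times n$ matrix, with $d=n^2$ and $T\le d$.}
\label{tb:main}
\begin{tabular}{lll}
\toprule
Method & Evaluations & Source\\
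\midrule
Dense Gaussian perturbations & $\Theta(T)$ & \cite{akiyama,peng}\\
\texttt{LOZO}, \texttt{SubZO}, refreshed every $\nu$ steps & $\Omega(\min\{d,\ nT/r,\ \sqrt{\nu nT/r}\})$ & Remark~\ref{rm:existing}\\
\texttt{TeZO} with $r<\sqrt{nT}/24$ & no number suffices & Remark~\ref{rm:existing}\\
\midrule
Best method with moves of rank $r$ & $\Theta(T+\sqrt{nT/r})$ & Theorem~\ref{thm:main}\\
Best method with total rank $k\gtrsim\sqrt{nT}$ & $\Theta(nT/k)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Zeroth-order optimization.} On general smooth losses, random finite differences lose a factor $d$ against gradient descent \cite{ns}, and this is unavoidable in high dimension \cite{xia}. Malladi et al.\ \cite{mezo} remove the factor when one matrix of small trace dominates the Hessian on a neighborhood of each iterate. Such an envelope reduces the analysis to second and fourth moments of the probe, which hardly depend on its rank. The pointwise trace norm was introduced to ZO optimization by Yue et al.\ \cite{yue}. The closest works to ours are Akiyama \cite{akiyama} and Peng et al.\ \cite{peng}. Both prove the $O(T)$ bound for dense probes under a pointwise condition, and the latter also proves an $\Omega(T)$ lower bound.

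\textbf{Low-rank fine-tuning.} Besides the low-rank probes of \cite{lozo,subzo,tezo}, one can recover gradients by matrix sensing when they are assumed to be approximately low-rank \cite{allen}. One version of our method trains two factors as in LoRA \cite{lora} and merges them periodically as in ReLoRA \cite{relora}. It uses the fact, familiar from the Burer--Monteiro approach \cite{bm}, that second derivatives in the factors contain the full gradient. Moving by comparison of loss values follows direct search \cite{stp}.

\textbf{This work.} Bounding the bias of an adaptively chosen statistic by information is due to Russo and Zou \cite{rz}; see also \cite{xr}. That feedback removes entropy only as fast as it acquires information is a principle of control theory \cite{tl}. We combine these ideas to control the Hessian along a ZO trajectory.

\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_*$ for the trace norm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between lines.

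\textbf{ZO optimizer.} We minimize $f(W)=\E_\xi f(W,\xi)$ over $W\in\R^{m\times n}$, where $m\le n$ and $d=mn$, starting at $W_0$. A query returns $f(W,\xi)$, and several queries may share a minibatch $\xi$. Values are \emph{exact} if $f(\cdot,\xi)=f$. A method \emph{succeeds} if, on every admissible loss, its output satisfies $\|\nabla f(\hat W)\|\le\eps$ with probability at least $2/3$.

\textbf{Low-rank ZO.} A randomized adaptive algorithm is a \emph{rank-$r$ method} if each query point, and the output, differs from $W_0$ or from an earlier query point by a matrix of rank at most $r$. It has \emph{total rank $k$} if $\operatorname{rank}(\hat W-W_0)\le k$ always. Memory and computation are unrestricted. With SGD updates, \texttt{LOZO}, \texttt{SubZO} and \texttt{TeZO} are rank-$2r$ methods. \texttt{TeZO} also has total rank $r$, since it stays in the span of $r$ frozen rank-one matrices.

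\section{Methodology}

\subsection{Why Low-Rank Steps Are Difficult}

Consider a step $s\,\Omega Z^\top$ with Gaussian $\Omega\in\R^{m\times r}$ and $Z\in\R^{n\times r}$. Averaging over $Z$ bounds its curvature cost in terms of $s^2\tr(\Omega^\top A\Omega)$. Here $A\succeq0$ is a partial trace of the absolute Hessian, so $\tr A\le H$. If $A$ were independent of $\Omega$, the cost would be of order $s^2Hr$, which gives the dense rate. However, $A$ is evaluated at the \emph{moved} point. That point can reveal $\Omega$, and then $A$ can align with $\Omega$ and raise the cost to $s^2Hm$.

We therefore begin with a random move of higher rank, inside which a new direction $\Omega$ cannot be singled out. The danger is that later steps follow the loss, which could lead the iterate to a place where new moves stand out again. To prevent this, each step takes at most one bit of feedback, and half of the steps ignore the loss. Feedback builds up relative entropy at a bounded rate. A blind step that reveals $\Omega$ uses that relative entropy up. Hence $\Omega$ stays hidden on average.

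\subsection{\texttt{VeilZO}}

Algorithm~\ref{alg} runs a walk on a matrix $X\in\R^{p\times k}$ in epochs of $K$ steps, where $Kr\le k$. The weights are $W(X)$, for one of two maps.

\textbf{\texttt{VeilZO-A} (additive).} Take $p=n$, $k=m$, $K=\lfloor m/r\rfloor$ and $W(X)=\bar W+sX^\top$. The sign rule picks the $\tilde Z_t\in\{Z_t,-Z_t\}$ that gives the smaller loss. The perturbations have the same form as in \texttt{LOZO}. The method runs in place with $O(rn)$ extra memory, because the opening move can be applied one rank-one term at a time.

\textbf{\texttt{VeilZO-F} (factored).} Take $p=m+n$ and $k=Kr\le n$. Split the rows as $X=(U;V)$ and $Z_t=(Z_t^U;Z_t^V)$, and set $W(X)=\bar W+sUV^\top$. For a function $F$ of the weights, define the mixed difference
\begin{equation}\label{eq:mixed}
\mathcal M_tF=\frac14\sum_{\varsigma_1,\varsigma_2=\pm1}\varsigma_1\varsigma_2\,
F\Big(W\big(X_t+\sqrt{\theta_t}\,(\varsigma_1Z_t^U;\varsigma_2Z_t^V)\,\Omega_t^\top\big)\Big).
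\end{equation}
The sign rule computes $\kappa_t=\mathcal M_tf(\cdot,\xi_t)$ with four queries on a fresh minibatch. It draws $\varsigma_1$ uniformly, sets $\varsigma_2=-\varsigma_1\operatorname{sign}\kappa_t$ (with $\operatorname{sign}0=1$), and takes $\tilde Z_t=(\varsigma_1Z_t^U;\varsigma_2Z_t^V)$. Both factors share $\Omega_t$. The step therefore contains a sizable term $Z_t^U\Omega_t^\top\Omega_t(Z_t^V)^\top$, which probes the whole gradient, including its part normal to the rank-$k$ matrices.

\begin{algorithm}[h]
\caption{\texttt{VeilZO-A} / \texttt{VeilZO-F}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE rank $r$, epoch length $K$, number of steps $N$ (a multiple of $K$), scale $s$; set $\bar W=W_0$
\FOR{each of $N/K$ epochs}
\STATE draw Gaussian $\Gamma\in\R^{k\times 8k}$ and $Z_{\rm in}\in\R^{p\times 8k}$; set $X_0=Z_{\rm in}\Gamma^\top$ \hfill(opening move)
\FOR{$t=0,\dots,K-1$}
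\STATE draw Gaussian $\Omega_t\in\R^{k\times r}$ and $Z_t\in\R^{p\times r}$, a uniform $\theta_t\in[0,1]$, and a fair bit $b_t$
\STATE define the proposal $X_t'=X_t+\sqrt{\theta_t}\,Z_t\Omega_t^\top$
\STATE if $b_t=0$, set $\tilde Z_t=Z_t$; otherwise choose $\tilde Z_t$ by the sign rule
\STATE $X_{t+1}=X_t+\sqrt{\theta_t}\,\tilde Z_t\Omega_t^\top$
\ENDFOR
\STATE $\bar W\leftarrow W(X_K)$
\ENDFOR
\ENSURE $\hat W=W(X_t')$ for one of the $N$ steps, chosen uniformly in advance
\end{algorithmic}
\end{algorithm}

\textbf{Query count.} Each step has at most four candidate points, and each differs from the current point by rank at most $2r$. The opening move has rank at most $k\le2Kr$. Splitting these moves into pieces of rank $r$, with one query after each piece, makes both versions rank-$r$ methods with at most $10N$ queries.

\section{Theoretical Analysis}

All proofs are in Appendix~\ref{ap}. The Hessian is viewed as an operator on the $d$-dimensional space of matrices.

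\begin{assumption}\label{as:1}
Each $f(\cdot,\xi)$ is $C^2$ with $\|\nabla^2f(W,\xi)\|_*\le H$ for all $W$. Moreover $f(W_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $W$, $\E_\xi\nabla f(W,\xi)=\nabla f(W)$ and $\E_\xi\|\nabla f(W,\xi)-\nabla f(W)\|^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{as:1} does not provide an envelope. For example, $\log\sum_{ij}e^{W_{ij}}$ has Hessian trace norm at most $1$, but any matrix dominating all its Hessians has trace at least $d/4$.

\begin{theorem}[Optimal query complexity]\label{thm:main}
Consider exact values under Assumption~\ref{as:1}, and let $T=H\Delta/\eps^2$ satisfy $1200\le T\le d$.
\begin{enumerate}
\item[(a)] For $1\le r\le m$, the least number $Q_r$ of queries with which a rank-$r$ method can succeed satisfies
\[
c\Big(T+\sqrt{mT/r}\Big)\le Q_r\le C\Big(T+\min\big\{\sqrt{nT/r},\ m/r\big\}\Big).
\]
\item[(b)] For $C\sqrt{nT}\le k\le m$, the least number $Q^{\rm tot}_k$ of queries with which a method of total rank $k$ can succeed satisfies $c\,mT/k\le Q_k^{\rm tot}\le C\,nT/k$.
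\end{enumerate}
\end{theorem}

\begin{remark}
Both parts are tight when $n=O(m)$, as in the attention and feed-forward matrices of a transformer. Since $m\le\sqrt d$, part (a) gives $Q_1=O(\sqrt d+T)$ for every shape.
\end{remark}

Theorem~\ref{thm:main} follows from the next two results.

\begin{theorem}[Convergence]\label{thm:upper}
Let $1\le r\le m$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:1} and \ref{as:2}, \texttt{VeilZO-F} with $s=\sqrt{\Delta/(NHnkr)}$ satisfies, with probability at least $2/3$,
\[
\|\nabla f(\hat W)\|\le C\left(\sqrt{\frac{H\Delta}{N}\cdot\frac nk}+\sigma\right).
\]
\item[(b)] Under Assumption~\ref{as:1} with exact values, \texttt{VeilZO-A} with $s=\sqrt{\Delta/(NHr)}$ satisfies $\|\nabla f(\hat W)\|\le C\sqrt{H\Delta/N}$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Averaging $O(1+\sigma^2/\eps^2)$ samples per minibatch preserves Assumption~\ref{as:1} and makes the last term in (a) at most $\eps/2$. With such minibatches, \texttt{VeilZO-F} needs the same order of steps as with exact values.
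\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge432$ and $1\le k\le m$. Suppose that a method of total rank $k$ succeeds with $Q$ exact queries on all convex losses satisfying Assumption~\ref{as:1}. Its queries may have any rank. Then
\[
Q+1\ge\min\Big\{\frac d6,\ \frac{mT}{576\,k}\Big\}.
\]
If $\hat W-W_0$ lies in a subspace of dimension at most $q$ chosen independently of the loss, the same bound holds with $q$ in place of $Q+1$.
\end{theorem}

\begin{remark}\label{rm:existing}
After $N$ steps with refresh interval $\nu$, \texttt{LOZO} and \texttt{SubZO} have total rank at most $r\lceil N/\nu\rceil$. This gives their entry in Table~\ref{tb:main}. For \texttt{TeZO} and \texttt{TeZO-m}, take $q=r$ and $k=\min\{r,m\}$. When $432\le T\le d$, they then cannot succeed unless $r\ge\sqrt{mT}/24$, however long they run. In particular, the convergence theorem of \cite{tezo} does not hold for frozen factors. Its proof averages over the factors at each step, although the iterate depends on them. These bounds do not cover \texttt{TeZO-Adam}, whose entrywise division raises the rank.
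\end{remark}

\section{Conclusion}

Under a pointwise bound on the Hessian trace norm, the two kinds of low-rankness behave differently. Restricting each move adds a term that becomes negligible on long runs. Restricting the accumulated update multiplies the cost. Our bounds do not match for very elongated matrices with $T<m/r$, and we give no upper bound for total rank below order $\sqrt{nT}$. We also do not know whether the blind steps and random step lengths can be removed. The results concern worst-case query counts; the constants are not optimized, and we report no experiments.

\appendix
\section{Proofs of Main Theorems}\label{ap}

We use the following standard facts. In them, $Z$ is a standard Gaussian vector, and the derivatives involved are continuous with polynomial growth.
\begin{itemize}
\item[(F1)] $\E\phi(\sqrt\theta Z)-\phi(0)=\frac12\int_0^\theta\E\tr\nabla^2\phi(\sqrt uZ)\,du$. Hence $\E f(W+G)\le f(W)+\frac H2\|\operatorname{Cov}G\|_\op$ whenever the entries of $G$ are centered and jointly Gaussian.
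\item[(F2)] For $\psi$ with values in a Euclidean space, $\E\|\psi(Z)-\E\psi(Z)\|\le\frac\pi2\E\|\nabla\psi(Z)\|$, with the Frobenius norm of the Jacobian \cite{pisier}.
\item[(F3)] $\E\|BZ\|\ge\sqrt{2/\pi}\,\|B\|$ for every matrix $B$, by diagonalization and concavity of the square root.
\item[(F4)] The operator norm of an $a\times b$ Gaussian matrix has mean at most $\sqrt a+\sqrt b$. It exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ \cite{ds}.
\item[(F5)] For Gaussian $\Gamma\in\R^{k\times8k}$ and $u\ge1$, $\Pr(\|(\Gamma\Gamma^\top)^{-1}\|_\op\ge2u/k)\le u^{-4}$. This follows from \cite[Proposition 10.4]{hmt}.
\item[(F6)] $\E_Pg\le\KL(P\|P^0)+\ln\E_{P^0}e^g$ (Donsker--Varadhan).
\end{itemize}

\subsection{The Perturbation Stays Hidden}

Fix one epoch of either version and condition on everything before it. The only property of the sign rule used here is the following:
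\begin{quote}
Given the past, $\theta_t$, $\Omega_t$ and $b_t=1$, the law of $\tilde Z_t$ has density at most $2$ with respect to the Gaussian law.
\end{quote}
In \texttt{VeilZO-A} this holds because there are two sign patterns and each preserves the Gaussian law. In \texttt{VeilZO-F} there are four, and each has conditional probability at most $1/2$ given $Z_t$.

Let $P$ be the law of the epoch. Let $P^0$ be the law when $\tilde Z_t=Z_t$ at every step, with the bits $b_t$ still drawn. Write $\E$ and $\E^0$ for their expectations. Define
\[
\Sigma_t=\Gamma\Gamma^\top+\sum_{j<t}\theta_j\Omega_j\Omega_j^\top,\qquad
\pi_t=(\theta_j,b_j)_{j<t},\qquad
Y_t=(X_t,\Sigma_t,\pi_t),\qquad
Y_t'=(X_t',\Sigma_{t+1},\pi_t,\theta_t).
\]
The excess information that the proposal carries about its own direction is
\[
\iota_t=\E\,\KL\big(P_{\Omega_t|Y_t'}\,\big\|\,P^0_{\Omega_t|Y_t'}\big).
\]

\begin{lemma}\label{lem:info}
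$\sum_{t<K}\iota_t\le K\ln2$.
\end{lemma}
\begin{proof}
Let $D_t=\KL(P_{Y_t}\|P^0_{Y_t})$ and $D_t'=\KL(P_{Y_t'}\|P^0_{Y_t'})$, so that $D_0=0$. The pair $(Y_t',\Omega_t)$ is produced from $Y_t$ by the same random map under both laws. The chain rule and data processing give
\[
D_t'+\iota_t\le D_t .
\]
The variable $Y_{t+1}$ contains the fair bit $b_t$, so $D_{t+1}$ is the average of the two divergences conditional on $b_t$. Given $b_t=0$, the proposal is accepted and the divergence is $D_t'$. Given $b_t=1$, $Y_{t+1}$ is a function of $(Y_t,\theta_t,\Omega_t,\tilde Z_t)$. The last three variables have conditional density at most $2$ relative to $P^0$, so this divergence is at most $D_t+\ln2$. All these quantities are therefore finite by induction, and
\[
D_{t+1}\le\tfrac12D_t'+\tfrac12(D_t+\ln2)\le D_t-\tfrac12\iota_t+\tfrac12\ln2 .
\]
Sum over $t$ and use $D_K\ge0$.
\end{proof}

We next compute the posterior of $\Omega_t$ under $P^0$. Given $\Gamma$ and all $(\Omega_j,\theta_j,b_j)$, the rows of $X_t'$ are independent $\mathcal N(0,\Sigma_{t+1})$. Thus
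\begin{equation}\label{eq:ci}
\text{under $P^0$, $X_t'$ is independent of $\big(\Gamma,(\Omega_j,\theta_j,b_j)_j\big)$ given $\Sigma_{t+1}$.}
\end{equation}
Condition on $Y_t'$ and also on $\Omega_0,\dots,\Omega_{t-1}$. This fixes $\theta=\theta_t$ and $S=\Sigma_0+\theta\Omega_t\Omega_t^\top\preceq\Sigma_{t+1}$. The Wishart matrix $\Sigma_0$ has density proportional to $\det(\Sigma_0)^{\ell/2}e^{-\tr\Sigma_0/2}$, where $\ell=7k-1$. Substituting $\Sigma_0=S-\theta\Omega\Omega^\top$ shows that the conditional density of $\Omega_t$ is proportional to
\begin{equation}\label{eq:post}
\det\big(I_r-\theta\,\Omega^\top S^{-1}\Omega\big)^{\ell/2}\,e^{-(1-\theta)\|\Omega\|^2/2}
\qquad\text{on }\{\theta\,\Omega^\top S^{-1}\Omega\prec I_r\}.
\end{equation}

\begin{lemma}\label{lem:up}
Let $A(X)\succeq0$ be a measurable $k\times k$ matrix function with $\tr A(X)\le1$. Then
\[
\frac1K\sum_{t<K}\E\tr\big(\Omega_t^\top A(X_t')\Omega_t\big)\le Cr .
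\]
\end{lemma}
\begin{proof}
First suppose $\Sigma_{t+1}\preceq25kI$, an event determined by $Y_t'$. For $\|B\|_\op<1$,
\[
-\ln\det(I-B^\top B)=\|B\|^2+\sum_{j\ge2}\tfrac1j\tr\big((B^\top B)^j\big).
\]
Each term of the sum is even and convex, being a multiple of a power of a Schatten norm. Take $B=\sqrt\theta S^{-1/2}\Omega$ and use $\ell S^{-1}\succeq I/25$. The density \eqref{eq:post} is then proportional to $\exp(-\|\Omega\|^2/50-\chi(\Omega))$, where $\chi$ is even and convex with values in $(-\infty,\infty]$.

The convolution of $e^{-\chi}$ with a centered Gaussian density is even and log-concave \cite{prekopa}, so it is largest at $0$. Completing the square shows that under \eqref{eq:post} the mean of $e^{\langle L,\Omega\rangle}$ is at most $e^{25\|L\|^2/2}$ for every $L\in\R^{k\times r}$. Put $A=A(X_t')$ and $L=A^{1/2}G/\sqrt{50}$, where $G$ is an independent Gaussian matrix. Averaging over $G$ and then over $\Omega_0,\dots,\Omega_{t-1}$ gives
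\[
\E^0\Big[e^{\tr(\Omega_t^\top A\Omega_t)/100}\,\Big|\,Y_t'\Big]
\le\E_G\,e^{\|A^{1/2}G\|^2/4}=\det(I-A/2)^{-r/2}\le2^{r/2}.
\]
By (F6), applied conditionally on $Y_t'$, this event contributes at most $100(\iota_t+\frac r2\ln2)$ to the $t$-th expectation. Lemma~\ref{lem:info} bounds the average of these contributions by $Cr$.

The Gaussian matrix $\boldsymbol\Omega=[\Gamma,\Omega_0,\dots,\Omega_{K-1}]$ has at most $9k$ columns, and $\Sigma_{t+1}\preceq\boldsymbol\Omega\boldsymbol\Omega^\top$. By (F4), the complementary event has probability at most $e^{-k/2}$. By Cauchy--Schwarz it contributes at most $(\E\|\Omega_t\|^4)^{1/2}e^{-k/4}\le\sqrt3\,kre^{-k/4}\le Cr$.
\end{proof}

The next lemma is needed only for \texttt{VeilZO-A}.

\begin{lemma}\label{lem:low}
There is an absolute constant $\alpha>0$ such that, for every measurable $A(X)\succeq0$ with $\tr A(X)=1$,
\[
\frac1K\sum_{t<K}P\big(\tr(\Omega_t^\top A(X_t')\Omega_t)\le\alpha r\big)\le\frac19 .
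\]
\end{lemma}
\begin{proof}
Call the $t$-th event $E_t$, and let $\omega_1,\dots,\omega_r$ be the columns of $\Omega_t$. Diagonalize $A(X_t')=\sum_i\lambda_iv_iv_i^\top$ and give the pair $(i,j)$ weight $\lambda_i/r$. On $E_t$, the pairs with $\langle v_i,\omega_j\rangle^2\le2\alpha$ have total weight at least $1/2$. Therefore
\begin{equation}\label{eq:sb}
P^0(E_t\mid Y_t')\le\frac2r\sum_{i,j}\lambda_i\,P^0\big(|\langle v_i,\omega_j\rangle|\le\sqrt{2\alpha}\,\big|\,Y_t'\big).
\end{equation}

Fix $\omega=\omega_j$. Condition further on the other columns and on $\Omega_0,\dots,\Omega_{t-1}$, and write $\E_*$ for the resulting expectation under $P^0$. As in \eqref{eq:post}, now with $S=\Sigma_0+\theta\omega\omega^\top$ fixed, $\omega$ has density proportional to $e^{-\Psi}$, where
\[
\Psi=-\tfrac\ell2\ln(1-q)+\tfrac{1-\theta}2\|\omega\|^2,\qquad q=\theta\,\omega^\top S^{-1}\omega .
\]
For a unit vector $v$ we have $\theta(v^\top S^{-1}\omega)^2\le q\,v^\top S^{-1}v$. Also $(1-q)^{-1}=1+\theta\omega^\top\Sigma_0^{-1}\omega$ by the Sherman--Morrison formula. Hence
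\[
\partial_v^2\Psi\le1+\ell\,\|S^{-1}\|_\op\frac{1+q}{(1-q)^2}
\le M_j:=1+14k\,\|\Sigma_0^{-1}\|_\op\big(1+\omega^\top\Sigma_0^{-1}\omega\big)^2 .
\]
Unconditionally $\omega$ and $\Sigma_0$ are independent, so (F5) gives $\E^0M_j\le C$.

The density of $\langle v,\omega\rangle$ is bounded by half its total variation, and hence by
\[
\tfrac12\E_*|\partial_v\Psi|\le\tfrac12\big(\E_*(\partial_v\Psi)^2\big)^{1/2}
=\tfrac12\big(\E_*\partial_v^2\Psi\big)^{1/2}\le\tfrac12(\E_*M_j)^{1/2}.
\]
The equality is integration by parts, with no boundary term because $\ell/2\ge3$. Now \eqref{eq:sb} and Jensen's inequality give
\[
P^0(E_t\mid Y_t')\le\frac{\sqrt{8\alpha}}r\sum_j\E^0[M_j\mid Y_t']^{1/2}.
\]
By \eqref{eq:ci}, the right side is a function of $(\Sigma_{t+1},\pi_t,\theta_t)$, which has the same law under $P$ and $P^0$. Its mean under $P$ is thus at most $C\sqrt\alpha$.

Apply (F6) conditionally with $g=9\cdot\mathbf 1_{E_t}$. This yields $9P(E_t)\le\iota_t+Ce^9\sqrt\alpha$. Average over $t$, use Lemma~\ref{lem:info}, and choose $\alpha$ with $Ce^9\sqrt\alpha\le1-\ln2$.
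\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\mathcal H(W)=\E_\xi|\nabla^2f(W,\xi)|$, where $|\cdot|$ is the operator absolute value. It is positive semidefinite with trace at most $H$. Write $\mathcal H[B]=\langle B,\mathcal HB\rangle$.

Fix a step and condition on the past and on $\Omega=\Omega_t$. Let $J$ be the derivative of $Z\mapsto W(X_t+Z\Omega^\top)$, and let $h(Z)=\tr(J^*\mathcal HJ)$, with $\mathcal H$ evaluated at the image point. Let $h_t=h(\sqrt{\theta_t}Z_t)$ and $W_t'=W(X_t')$. A self-adjoint $B$ satisfies $\|J^*BJ\|_*\le\tr(J^*|B|J)$ and $\|BJ\|^2\le\|B\|_\op\tr(J^*|B|J)$. Therefore
\begin{equation}\label{eq:h}
\|J^*\nabla^2f\,J\|_*\le\E_\xi\|J^*\nabla^2f(\cdot,\xi)J\|_*\le h,
\qquad \|\nabla^2f\,J\|\le\sqrt{Hh}.
\end{equation}
In both versions, $W(X_t+Z\Omega^\top)$ is affine in each single entry of $Z$. The Laplacian of its composition with $f$ is therefore $\tr(J^*\nabla^2fJ)\le h$. Since $\theta_t$ is uniform, (F1) gives
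\begin{equation}\label{eq:blind}
\E f(W_t')-\E f(W(X_t))\le\frac12\int_0^1\E h(\sqrt uZ_t)\,du=\frac12\E h_t .
\end{equation}

\subsubsection*{Part (a)}

\textbf{Step 1: gain from the sign rule.} Condition also on $\theta=\theta_t$, and put $a_t=s\|\Omega^\top\Omega\|$. Let $F$ be $C^2$ with bounded Hessian. The mixed difference $\mathcal M_tF$ is odd in $Z^U$, and its gradient in $Z^U$ is odd in $Z^V$. Apply (F2) in $Z^U$ and then in $Z^V$. Together with sign symmetry, this gives
\[
\E_Z|\mathcal M_tF|\le\tfrac{\pi^2}4\,\E_Z\big\|\nabla_{Z^U}\nabla_{Z^V}F(W_t')\big\| .
\]
This mixed derivative is $\theta$ times the sum of two terms. One is an off-diagonal block of $J^*\nabla^2FJ$. The other is the bilinear form $(B_1,B_2)\mapsto s\langle\nabla F,B_1\Omega^\top\Omega B_2^\top\rangle$, whose Frobenius norm is $a_t\|\nabla F\|$. Hence
\begin{equation}\label{eq:M}
\E_Z|\mathcal M_tF|\le\tfrac{\pi^2}4\,\E_Z\Big[\|J^*\nabla^2F(W_t')J\|_*+a_t\|\nabla F(W_t')\|\Big].
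\end{equation}

Let $\bar G=\E_Z\nabla f(W_t')$ and $\delta=\E_Z\|\nabla f(W_t')-\bar G\|$. By (F2) and \eqref{eq:h}, $\delta\le\frac\pi2\E_Z\sqrt{Hh_t}$, so $a_t\delta\le Ha_t^2+\E_Zh_t$. The linear function $\langle\bar G,\cdot\rangle$ has mixed difference $\theta s\langle\bar G,Z^U\Omega^\top\Omega(Z^V)^\top\rangle$. By (F3), used twice, its mean absolute value is at least $\frac2\pi\theta a_t\|\bar G\|$. Apply \eqref{eq:M} to $F=f-\langle\bar G,\cdot\rangle$ and use $\|\bar G\|\ge\E_Z\|\nabla f(W_t')\|-\delta$. We obtain
\[
\E_Z|\mathcal M_tf|\ge\tfrac2\pi\,\theta a_t\,\E_Z\|\nabla f(W_t')\|-C\big(\E_Zh_t+Ha_t^2\big).
\]
Applying \eqref{eq:M} to $F=f(\cdot,\xi_t)-f$ gives
\[
\E_{Z,\xi}|\kappa_t-\mathcal M_tf|\le C(\E_Zh_t+a_t\sigma).
\]

The average of $f$ over the two candidates with $\varsigma_1\varsigma_2=\varsigma$ equals its average over all four plus $\varsigma\mathcal M_tf$. The average over all four has the same mean as $f(W_t')$. Moreover,
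\[
-\operatorname{sign}(\kappa_t)\,\mathcal M_tf\le-|\mathcal M_tf|+2|\kappa_t-\mathcal M_tf| .
\]
The sign rule is used with probability $1/2$, so \eqref{eq:blind} yields
\begin{equation}\label{eq:descent}
\E f(W(X_{t+1}))\le\E f(W(X_t))-\tfrac1\pi\E\big[\theta_ta_t\|\nabla f(W_t')\|\big]+C\,\E\big[h_t+Ha_t^2+a_t\sigma\big].
\end{equation}

\textbf{Step 2: curvature cost.} At $X=(U;V)$ we have $J(B_1;B_2)=s\big(B_1(V\Omega)^\top+U\Omega B_2^\top\big)$. Hence $h_t=s^2\tr(\Omega_t^\top A(X_t')\Omega_t)$, where $A(X)\succeq0$ is defined by
\[
\omega^\top A(X)\,\omega=\sum_{i\le m}\mathcal H\big[e_i(V\omega)^\top\big]+\sum_{i\le n}\mathcal H\big[(U\omega)e_i^\top\big],
\qquad \mathcal H=\mathcal H(W(X)).
\]
The quadratic forms $v\mapsto\sum_i\mathcal H[e_iv^\top]$ and $u\mapsto\sum_i\mathcal H[ue_i^\top]$ both have trace $\tr\mathcal H$. Thus $\tr A(X)\le H(\|U\|_\op^2+\|V\|_\op^2)$.

Let $\mathbf Z^U$ and $\mathbf Z^V$ be the two row blocks of the Gaussian matrix $[Z_{\rm in},Z_0,\dots,Z_{K-1}]$. Whatever signs were chosen, each proposal has $U=\mathbf Z^UD\boldsymbol\Omega^\top$ for a diagonal $D$ with entries in $[-1,1]$, and likewise for $V$. So $\tr A(X_t')\le H\Lambda$, where
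\[
\Lambda=\|\boldsymbol\Omega\|_\op^2\big(\|\mathbf Z^U\|_\op^2+\|\mathbf Z^V\|_\op^2\big).
\]
Since $m,k\le n$, (F4) gives $P(\Lambda>1250nk)\le3e^{-k/2}$ and $\E\Lambda^4\le C(nk)^4$.

Apply Lemma~\ref{lem:up} to $A/(1250Hnk)$, set to zero wherever its trace exceeds $1$. By H\"older's inequality, the omitted part of $\E h_t$ is at most
\[
s^2H\,\E\big[\Lambda\|\Omega_t\|^2\mathbf 1_{\Lambda>1250nk}\big]\le Cs^2Hnk\cdot kr\,e^{-k/4}\le Cs^2Hnkr .
\]
Altogether $\frac1K\sum_t\E h_t\le Cs^2Hnkr$. Also $\E a_t^2=s^2rk(k+r+1)\le3s^2rk^2\le3s^2nkr$.

\textbf{Step 3: the opening move.} Given $\Gamma$ and $V_0$, the matrix $sU_0V_0^\top=sZ_{\rm in}^U(V_0\Gamma)^\top$ is centered and jointly Gaussian. Its covariance has operator norm $s^2\|V_0\Gamma\|_\op^2\le s^2\|Z_{\rm in}^V\|_\op^2\|\Gamma\|_\op^4$. By (F1) and (F4), the opening move increases $\E f$ by at most $Cs^2Hnk^2=CK\cdot s^2Hnkr$.

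\textbf{Step 4: summation.} Add these costs to \eqref{eq:descent} over all epochs, and use $f(W_0)-\inf f\le\Delta$. For the step $t$ chosen as output,
\[
\E\big[\theta_ta_t\|\nabla f(\hat W)\|\big]\le C\Big(\frac\Delta N+s^2Hnkr+sk\sqrt r\,\sigma\Big)
\le C\,sk\sqrt r\left(\sqrt{\frac{H\Delta n}{Nk}}+\sigma\right).
\]
We have $a_t\ge s\|\Omega_t\|^2/\sqrt r$, and $\|\Omega_t\|^2$ is chi-squared with $kr$ degrees of freedom. So $\theta_ta_t\ge c\,sk\sqrt r$ with probability at least $5/6$. Markov's inequality at level $1/6$ completes the proof of (a).

\subsubsection*{Part (b)}

Now $J(B)=s\Omega B^\top$. So $h_t=s^2\tr(\Omega_t^\top A(X_t')\Omega_t)$ with $\omega^\top A\omega=\sum_i\mathcal H[\omega e_i^\top]$ and $\tr A\le H$. Lemma~\ref{lem:up} gives $\frac1K\sum_t\E h_t\le Cs^2Hr$. By (F1), the opening move costs at most $\frac12s^2H\,\E\|\Gamma\|_\op^2\le CKs^2Hr$, because $Kr\ge m/2$.

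Condition on the past, $\theta_t$ and $\Omega_t$, and regard $f(W_t')$ as a function $\psi(Z_t)$. Put $\bar g=\E_Z\nabla\psi$ and $\kappa(Z)=\frac12(\psi(Z)-\psi(-Z))$. By (F2) and \eqref{eq:h}, $\E_Z\|\nabla\psi-\bar g\|\le\frac\pi2\E_Zh_t$. A second use of (F2), on the odd function $\kappa-\langle\bar g,\cdot\rangle$, gives $\E_Z|\kappa-\langle\bar g,Z\rangle|\le\frac{\pi^2}4\E_Zh_t$. Therefore
\[
\E_Z|\kappa|\ge\sqrt{2/\pi}\;\E_Z\|\nabla\psi\|-C\E_Zh_t,
\qquad\|\nabla\psi\|=s\sqrt{\theta_t}\,\|\nabla f(W_t')^\top\Omega_t\| .
\]
The smaller of the two losses is their average minus $|\kappa|$. Combine this with \eqref{eq:blind} and sum over all steps. For the output step,
\[
\E\Big[\sqrt{\theta_t}\,\|\nabla f(\hat W)^\top\Omega_t\|\Big]\le\frac Cs\Big(\frac\Delta N+s^2Hr\Big)\le C\sqrt{rH\Delta/N}.
\]
Apply Lemma~\ref{lem:low} to $A=\nabla f\,\nabla f^\top/\|\nabla f\|^2$, with $A=I/m$ where $\nabla f=0$. With probability at least $8/9$, $\|\nabla f(\hat W)^\top\Omega_t\|\ge\sqrt{\alpha r}\,\|\nabla f(\hat W)\|$. Also $\theta_t\ge1/9$ with probability $8/9$. Markov's inequality at level $1/9$ and a union bound prove (b). \qed

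\subsection{Proof of Theorem~\ref{thm:lower}}

Translate so that $W_0=0$, and set
\[
R=\frac{\Delta}{12\eps},\qquad w=2\sqrt{kn},\qquad
\beta^2=\min\Big\{\frac14,\frac{T}{384kn}\Big\},\qquad \rho=\frac R{\beta w}.
\]

\textbf{A penalty on low-rank matrices.} Define the norm
\[
\|W\|_{(k)}=\max\{\langle W,B\rangle:\ \|B\|\le1,\ \operatorname{rank}B\le k\}.
\]
It is at most $\|W\|$, with equality if $\operatorname{rank}W\le k$. For a Gaussian $G\in\R^{m\times n}$, (F4) gives $\E\|G\|_{(k)}\le\sqrt k\,\E\|G\|_\op\le w$.

Let $\Phi(W)=\beta\,\E\|W+\rho G\|_{(k)}$. This function is smooth and convex, with $\|\nabla\Phi\|\le\beta\le1/2$ and $\Phi(0)\le R$. By Jensen's inequality, $\Phi(W)\ge\beta\|W\|_{(k)}$. Gaussian integration by parts gives
\[
\tr\nabla^2\Phi(W)=\frac\beta\rho\,\E\big\langle G,\ \nabla\|\cdot\|_{(k)}(W+\rho G)\big\rangle
\le\frac\beta\rho\,\E\|G\|_{(k)}\le\frac{4\beta^2kn}R .
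\]

\textbf{The loss.} Let $\zeta:\R\to\R$ be convex and $C^2$, with $\zeta=0$ on $(-\infty,-2R]$, $\zeta'=4\eps$ on $[-R,\infty)$, and $\zeta''\le8\eps/R$. A tent-shaped $\zeta''$ has these properties. For a matrix $\Theta$ with $\|\Theta\|=1$, define
\[
f_\Theta(W)=\zeta\big(\Phi(W)-\langle\Theta,W\rangle\big).
\]
This loss is convex and nonnegative, and $f_\Theta(0)\le12\eps R=\Delta$. Moreover,
\[
\|\nabla^2f_\Theta\|_*=\tr\nabla^2f_\Theta
\le4\eps\cdot\frac{4\beta^2kn}R+\frac{8\eps}R\cdot\frac94
=\frac HT\big(192\beta^2kn+216\big)\le H .
\]
So Assumption~\ref{as:1} holds.

If $\Phi(W)-\langle\Theta,W\rangle\ge-R$, then $\|\nabla f_\Theta(W)\|=4\eps\|\nabla\Phi(W)-\Theta\|\ge2\eps$. An $\eps$-stationary output of rank at most $k$ must therefore satisfy
\begin{equation}\label{eq:corr}
\langle\Theta,\hat W\rangle>\Phi(\hat W)\ge\beta\|\hat W\| .
\end{equation}

\textbf{Learning $\Theta$.} We finish with the standard rotation argument, also used in \cite{peng}. Assume $Q+1\le d$, since otherwise the first claim is trivial. Draw $\Theta$ uniformly from the unit sphere and fix the randomness of the method. A query at $W$ returns a known function of $W$ and $\langle\Theta,W\rangle$, so we may reveal this inner product instead.

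Orthonormalize the queries and then the output, adding a new direction whenever a point lies in the previous span. This gives $Q+1$ orthonormal directions, each determined by the earlier coordinates of $\Theta$. By induction, given those coordinates, the remaining component of $\Theta$ is uniform on a sphere in the orthogonal complement. Hence the $Q+1$ coordinates have the same law as $Q+1$ fixed coordinates. The projection $\Pi$ onto these directions thus satisfies $\E\|\Pi\Theta\|^2=(Q+1)/d$.

Inequality \eqref{eq:corr} implies $\|\Pi\Theta\|>\beta$, and it holds with probability at least $2/3$. Therefore
\[
Q+1\ge\tfrac23d\beta^2=\min\Big\{\frac d6,\frac{mT}{576k}\Big\}.
\]
For the last claim, let $\Pi$ project onto the given subspace. Then $\E\|\Pi\Theta\|^2\le q/d$ for any number of queries. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $C_0\ge1$ be the constant in Theorem~\ref{thm:upper}.

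\textbf{Upper bounds.} For (a), run \texttt{VeilZO-A} with $N$ the least multiple of $\lfloor m/r\rfloor$ that is at least $C_0^2T$. It succeeds, and $N\le C_0^2T+m/r$.

Alternatively, run \texttt{VeilZO-F} with $K=\min\{\lfloor n/r\rfloor,\lceil\sqrt{nT/r}\rceil\}$ and $k=Kr$. Take $N$ to be the least multiple of $K$ that is at least $C_0^2nT/k$. The method succeeds. Either $k\ge n/2$ or $k\ge\sqrt{nTr}$, so $N=O(T+\sqrt{nT/r})$. In both cases we have a rank-$r$ method with at most $10N$ queries.

For (b), run one epoch of \texttt{VeilZO-F} with $N=K=\lceil2C_0^2nT/k\rceil$ and $r=\lfloor k/K\rfloor$. The hypothesis $k\ge C\sqrt{nT}$ ensures $K\le k$. The factors then have $k'=Kr\in[k/2,k]$ columns, so the total rank is at most $k$. Since $N\ge C_0^2nT/k'$, the method succeeds, with $O(nT/k)$ queries.

\textbf{Lower bounds.} Every method has total rank $m$. Since $T\le d$, Theorem~\ref{thm:lower} gives $Q+1\ge T/576\ge2$. In particular $Q\ge(Q+1)/2$.

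A rank-$r$ method with $Q$ queries has total rank $\min\{m,(Q+1)r\}$. So either $Q+1\ge d/6$ or $(Q+1)^2\ge mT/(576r)$. Both cases give $Q+1\ge\sqrt{mT/r}/24$, which proves (a).

In (b), we have $mT/k\le nT/k\le k\le d$. Theorem~\ref{thm:lower} therefore gives $Q+1\ge mT/(576k)$. \qed

\end{document}
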